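# The Exact Convergence Rate of the High Resolution ODE with Gradient Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the high resolution ODE of Nesterov's method with a free gradient correction coefficient Γ. For $m$-strongly convex functions with $L$-Lipschitz gradients, Fodor proved linear convergence with exponent $\sqrt m/(4(\Gamma+1))$. We determine the best possible exponent for every $\Gamma\ge0$, every step size $\alpha\le1/L$ and every finite ratio $L/m$. Quadratics are the worst case if and only if Γ is at least an explicit threshold. The fastest choice of Γ lies strictly below this threshold, and between the two values the exponent is that of a single logarithmic spiral, given by a scalar equation. For large $L/m$ the fastest choice satisfies $0.07<\Gamma\sqrt{m\alpha}<0.11$, and its exponent lies between $1.455\sqrt m$ and $1.46\sqrt m$.

## 1 Introduction

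Gradient descent can be made faster by reusing the previous step. Polyak's heavy-ball method adds a multiple of that step to the update, and Nesterov's method also shifts the point where the gradient is evaluated. Both belong to the family

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f\big(x_k+\gamma(x_k-x_{k-1})\big),$$

where the gradient correction coefficient $\Gamma=\gamma/\beta$ is $0$ for the first method and $1$ for the second. Following Shi, Du, Jordan and Su [9], Fodor [5] models this family, with the standard momentum, by the high resolution ODE

$$\ddot X+2\sqrt m\dot X+\Gamma\sqrt\alpha\,\nabla^2f(X)\dot X+(1+\sqrt{m\alpha})\nabla f(X)=0, \tag{1}$$

with $X(0)=x_0$ and $\dot X(0)=\sqrt\alpha\nabla f(x_0)$. His Theorem 6 is the estimate

$$f(X(t))-f(x^*)\le \frac{C\|x_0-x^*\|^2}{\alpha}\,e^{-rt} \tag{2}$$

with $r=\sqrt m/(4(\Gamma+1))$. This exponent decreases with Γ, although his experiments favour some values $\Gamma>1$.

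Better exponents are known in special cases. For $\Gamma=1$ the exponent $\sqrt m/4$ is proved in [9], and Attouch, Chbani, Fadili and Riahi [1] obtain $\sqrt m/2$ for a closely related equation. Wang and Peypouquet [10], with a different initial velocity, obtain $\sqrt m$ for $\Gamma=1$. Their Theorem 4 gives $\frac43\sqrt m$ when it applies to (1). For the heavy-ball equation $\ddot X+\theta\dot X+\nabla f(X)=0$ with no bound on $L$, the exact exponent is known from Aujol, Dossal and Rondepierre [2] and Pasechnyuk-Vilensky and Takáč [7]. Its maximum over θ is $\sqrt{2m}$. In discrete time, Pokutta and Stellato [8] and Pasechnyuk-Vilensky and Takáč [6, 7] describe exact rates through mixtures of planar spirals.

We ask what the best exponent in (2) is, and which Γ makes it largest. Theorem 7 answers the first question for all parameters, through a feasibility problem for measures. It carries the spiral and separation method of [6, 7, 8] over to (1), where lags are continuous and frequencies are unbounded. Theorems 9 and 13 then solve this problem on a half-line of values of Γ that contains every optimal value. This answers the second question for every condition number.

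## 2 Preliminaries

### 2.1 Measuring Convergence

Let $S^2_{m,L}(\mathbb R^n)$ be the set of twice differentiable $m$-strongly convex functions with $L$-Lipschitz gradient. Throughout, $0<m<L$, $0<\alpha\le1/L$ and $\Gamma\ge0$.

**Definition 1.** *The exact exponent $r(\Gamma)$ is the supremum of all $r$ for which (2) holds for all $f\in S^2_{m,L}(\mathbb R^n)$, with $C$ independent of $n$, $f$, $x_0$ and $t$.*

Put

$$\kappa=\frac Lm,\qquad \varepsilon=\frac1{\kappa-1},\qquad \sigma=\sqrt{m\alpha},\qquad b=\Gamma\sigma,\qquad c=1+\sigma .$$

Then $\kappa\sigma^2\le1$ and $1<c<2$. In the proofs we take $x^*=0$ and $f(0)=0$, and we rescale $f$ and time so that $m=1$. With $Z=\dot X+2X+b\nabla f(X)$, equation (1) becomes

$$\dot X=Z-2X-b\nabla f(X),\qquad \dot Z=-c\nabla f(X), \tag{3}$$

and the initial condition is $\dot X(0)=\sigma\nabla f(x_0)$. We call $\xi=(X,Z)$ the state.

### 2.2 The Quadratic Rate

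Define

$$P(s)=s^2+(2+b)s+c,\qquad Q(s)=bs+c+\varepsilon P(s),\qquad \Delta=(2+b)^2-4c .$$

For $f(x)=x^2/2$ the characteristic polynomial is $P$, and the slowest mode decays at the rate

$$\rho_q=\tfrac12\big(2+b-\sqrt{\max(\Delta,0)}\big)\le\sqrt c .$$

As a function of $b$, this increases until $\Delta=0$ and then decreases to $0$. For $0<\rho\le\rho_q$ we write

$$p=P(-\rho),\qquad a=2+b-2\rho,\qquad q=c-b\rho=p+\rho(2-\rho).$$

We have $a\ge0$ and $q>p\ge0$. Both $a$ and $p$ are positive when $\rho<\rho_q$.

### 2.3 Convexity Along a Trajectory

The function $h=f-\frac12\|\cdot\|^2$ is convex with $(1/\varepsilon)$-Lipschitz gradient. In the next lemma necessity is classical, and sufficiency is the extension theorem of Azagra and Mudarra [3].

**Lemma 1.** *Let $(x_j,u_j,h_j)$ be any family of points, vectors and values in a real Hilbert space. There is a convex $h$ with $(1/\varepsilon)$-Lipschitz gradient, $h(x_j)=h_j$ and $\nabla h(x_j)=u_j$, if and only if for all $j,k$*

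$$h_k-h_j-\langle u_j,x_k-x_j\rangle-\tfrac\varepsilon2\|u_k-u_j\|^2\ge0. \tag{4}$$

Along a trajectory put $u=\nabla h(X)$ and $v=X-\varepsilon u$. With $\partial=d/dt$ the ODE reads

$$P(\partial)X+(b\partial+c)u=0. \tag{5}$$

The function $\phi=h(X)-\frac\varepsilon2\|u\|^2$ satisfies $\dot\phi=\langle u,\dot v\rangle$. The left side of (4), at the times $t$ and $t'$, is $\phi(t')-\phi(t)-\langle u(t),v(t')-v(t)\rangle$. This equals

$$B(t,t')=\int_t^{t'}\langle u(\theta)-u(t),\dot v(\theta)\rangle\,d\theta . \tag{6}$$

So $B\ge0$ on every trajectory. We also use (6) to define $B$ for an arbitrary pair of curves $(u,v)$.

## 3 Convergence using a Lyapunov Function

We first prove a bound with an explicit constant, which the exact analysis needs as a starting point. The Lyapunov function belongs to the family in [10]. For $b=0$ it is the one in [2] and [7, Theorem 3.1].

**Theorem 2.** *Let $\rho=\min\{\rho_q,(2+b)/3\}$. Then (2) holds with $r=2\rho\sqrt m$ and $C=(\Gamma+5)^3/2$. Moreover, all solutions of (3) satisfy $\|\xi(t)\|\le C'e^{-\rho t}\|\xi(0)\|$, with $C'$ depending only on $b,c,\kappa$.*

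*Proof.* With $W=Z-\rho X$ we have

$$\dot X=W-(a+\rho)X-bu,\qquad \dot W=-\rho W-pX-qu.$$

Hence $\mathcal E=qh(X)+\frac12\|W\|^2+\frac p2\|X\|^2$ satisfies

$$\dot{\mathcal E}+2\rho\mathcal E=-q\big((a+\rho)\langle u,X\rangle-2\rho h(X)\big)-bq\|u\|^2-ap\|X\|^2-bp\langle u,X\rangle .$$

This is nonpositive, because $\langle u,X\rangle\ge h(X)\ge0$ and $a\ge\rho$. So $\mathcal E(t)\le\mathcal E(0)e^{-2\rho t}$. We also have $\frac d{dt}\|X\|\le\|W\|-(a+\rho)\|X\|$ and $a\ge2/3$, which give

$$\|X(t)\|^2\le\max\{\|X(0)\|^2,\tfrac92\mathcal E(0)\}\,e^{-2\rho t}.$$

This proves the second claim.

For the prescribed initial velocity, $\|W(0)\|\le(\Gamma+3)\|x_0\|/\sigma$. The other two terms of $\mathcal E(0)$ sum to at most $qf(x_0)\le\|x_0\|^2/\sigma^2$. Thus $\mathcal E(0)\le(\Gamma+4)^2\|x_0\|^2/(2\sigma^2)$. From $1/(2+b)\le\rho\le\sqrt2$ and $q\ge\rho(2-\rho)$ we get $1/q\le2+\Gamma$. The first claim now follows from $f(X)\le\mathcal E/q+\frac12\|X\|^2$. □

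This exponent is at least $2\sqrt m/(2+\Gamma)$, and so at least four times that of [5]. It is not exact in general, since the proof compares each point only with the minimizer.

## 4 Convergence using Spirals

We now compare all pairs of points on a trajectory. The resulting inequalities are of the type introduced by Zames and Falb [11].

### 4.1 Spirals

Fix $0<\rho\le\rho_q$. For a frequency ω put $s=\rho(-1+i\omega)$, $y=\omega^2$ and $z=\rho^2y-p$. Then $P(s)=-z+ia\rho\omega$ and $P(s)\overline{Q(s)}=\rho(R+i\omega I)$, where

$$\begin{aligned}\rho R(y)&=-qz+ab\rho^2y+\varepsilon(z^2+a^2\rho^2y),\\ I(y)&=aq+bz=2c(1-\rho)+b\rho^2(1+y).\end{aligned} \tag{7}$$

In the plane $\mathbb C$ consider the spiral

$$u=-P(s)e^{st},\qquad v=Q(s)e^{st},\qquad X=(bs+c)e^{st}.$$

It satisfies (5). For real τ we have

$$M_\tau:=s\int_0^{\tau/\rho}(e^{\bar s\theta}-1)e^{s\theta}d\theta=e^{-\tau}\big(\cosh\tau+i\omega\sinh\tau-e^{i\omega\tau}\big).$$

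So on the spiral

$$B(t,t+\tau/\rho)=-e^{-2\rho t}\operatorname{Re}(M_\tau\bar PQ)=-\rho e^{-2\rho t-\tau}F_\tau(y), \tag{8}$$

where

$$F_\tau(y)=R(y)(\cosh\tau-\cos\omega\tau)+yI(y)\Big(\sinh\tau-\frac{\sin\omega\tau}{\omega}\Big).$$

**Definition 2.** *A number $\rho\in(0,\rho_q]$ is admissible if some probability measure ν on $[0,\infty)$ with finite second moment satisfies $\int F_\tau\,d\nu\le0$ for all $\tau>0$.*

For a point mass, the most restrictive lag τ can be found explicitly.

**Lemma 3.** *For $\omega>0$ let $T$ be the solution of $\omega\tan\omega T=-\tanh T$ with $\pi/2<\omega T<\pi$, and put $K(y)=\coth T$. The positive function*

$$k(\tau,y)=\frac{\sinh\tau-\sin(\omega\tau)/\omega}{\cosh\tau-\cos\omega\tau},\qquad\tau>0,$$

*has maximum $K(y)$, attained at $\tau=2T$. At this τ, with $D=\cosh\tau-1$,*

$$0<K-1\le\frac1D,\qquad 0<yK'\le\frac{\tau}{2D}. \tag{9}$$

*Moreover $2T>4.71$ if $y\le1$, and $2T>5.75$ if $y\le3/5$.*

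*Proof.* With $\theta=\tau/2$, the derivative $\partial_\tau k$ is a positive multiple of

$$(\omega\cosh\theta\sin\omega\theta+\sinh\theta\cos\omega\theta)(\cosh\theta\sin\omega\theta-\omega\sinh\theta\cos\omega\theta).$$

At zeros of the first factor $k=\coth\theta$, and at zeros of the second $k=\tanh\theta$. The limits of $k$ at $0$ and $\infty$ are $0$ and $1$. So the maximum is at the first positive zero of the first factor, which is $T$.

Next, $K-1=2/(e^\tau-1)\le1/D$. Differentiating $k$ in $y$ and using $K\omega=-\cot\omega T$ gives

$$yK'=\frac{\tau+\sin(\omega\tau)/\omega}{2(\cosh\tau-\cos\omega\tau)} .$$

As $\pi<\omega\tau<2\pi$, this proves (9). In particular $T$ decreases with $y$. Finally, $\omega\tan\omega\theta+\tanh\theta$ increases in θ on the stated interval, and it is negative at $(y,\theta)=(1,3\pi/4)$ and at $(3/5,\,2.875)$. □

We extend $K$ continuously by $K(0)=1$ and define

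$$H(y)=R(y)+yI(y)K(y). \tag{10}$$

Since $K\le1+1/T\le1+\sqrt y$, we have $H\to\infty$ as $y\to\infty$, locally uniformly in ρ and $b$.

**Lemma 4.** *If $z\ge0$, then $I\ge0$. If $z<0$, then $H>0$ and $F_\tau>0$ for all $\tau>0$. Hence $H(y)\le0$ if and only if $F_\tau(y)\le0$ for all $\tau>0$.*

*Proof.* The first claim is clear from (7). Let $z<0$. Then $R>q|z|/\rho$, which settles the case $I\ge0$.

If $I<0$, then (7) gives $\rho>1+b/4$. So $P(-1)=c-1-b>0$, and $b<1$. Also $\rho^2y<p\le c-\rho^2<1$. Therefore $y<1$, $K<1.1$ and $bK<\rho$. Using $|I|\le b|z|$ and $y<q/\rho^2$ we get $y|I|K\le q|z|/\rho<R$. Both remaining claims now follow from Lemma 3. □

Thus ρ is admissible whenever $\min H\le0$. In particular $\rho_q$ is admissible, since $H$ vanishes when $P(s)=0$.

### 4.2 Constructing Slow Trajectories

**Lemma 5.** *If ρ is admissible, then $r(\Gamma)\le2\rho\sqrt m$.*

*Proof.* By Lemma 4 we may remove the part of ν where $z<0$ and renormalize. Then $I\ge0$ on the support, so $F_{-\tau}\le F_\tau$ there for $\tau>0$. Hence $\int F_\tau d\nu\le0$ for all real τ.

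On the support we also have $F_\tau\ge(c_1y^2-c_2)(\cosh\tau-\cos\omega\tau)$ for $\tau>0$, with constants $c_1,c_2>0$. Integrate, divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma gives $\int y^3d\nu<\infty$.

To meet the initial condition we add an orthogonal component, as is done in discrete time in [7]. Let $\Lambda\subset(1,\kappa)$ be a compact interval of positive length. Let $\eta_\lambda$ solve the ODE for $f=\lambda x^2/2$, with $\eta_\lambda(0)=1$ and $\dot\eta_\lambda(0)=\sigma\lambda$. We regard $\eta(t)$ as a point of $L^2(\Lambda)$.

We claim that $\eta(t)\ne\eta(0)$ for $t>0$. For very negative λ the characteristic roots satisfy $\sigma\lambda<s_-<0<s_+$. Then $\eta_\lambda=A_-e^{s_-t}+A_+e^{s_+t}$ with $A_+<0<A_-$, so $\eta_\lambda(t)<1$. As $\eta_\lambda(t)$ is entire in λ, it cannot equal $1$ on all of Λ. This proves the claim.

Since also $\dot\eta(0)\ne0$ and $\eta(t)\to0$, there are $\delta,c_3>0$ with

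$$\|\eta(t)-\eta(t')\|\ge c_3\min\{1,|t-t'|\}\quad\text{whenever } \min\{t,t'\}\le\delta .$$

The pair $u_2=(\lambda-1)\eta$, $v_2=\varepsilon(\kappa-\lambda)\eta$ satisfies $B_2(t,t')\ge c_4\|\eta(t)-\eta(t')\|^2$ with $c_4>0$.

Let χ be smooth, zero near $0$ and one on $[\delta,\infty)$. In $L^2(\nu;\mathbb C)$, viewed as a real space, put

$$u_1=-P(\partial)(\chi e^{st}),\qquad v_1=Q(\partial)(\chi e^{st}).$$

By the moment bound these curves are $C^1$, and they and their derivatives decay exponentially. So $|B_1(t,t')|\le C\min\{1,|t-t'|^2\}$. By (8), $B_1(t,t')\ge0$ for $t,t'\ge\delta$.

For large $M$, the pair $u=u_1\oplus Mu_2$, $v=v_1\oplus Mv_2$ therefore has $B\ge0$ everywhere. Put $X=v+\varepsilon u$, with the values $\frac\varepsilon2\|u(t)\|^2-\int_t^\infty\langle u,\dot v\rangle$. These data satisfy (4), and this remains true when their limit $(0,0,0)$ is included. Lemma 1 gives a function $h$, and we set $f=h+\frac12\|\cdot\|^2$. Both components satisfy (5), so $X$ solves (3). Also $\dot X(0)=\sigma\nabla f(X(0))$, and $\|X(t)\|\ge qe^{-\rho t}$ for $t\ge\delta$.

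It remains to pass to smooth functions in finite dimension. Take increasing finite-dimensional subspaces that contain $X(0)$ and have dense union, with orthogonal projections $\Pi_n$. Restrict $f$ to the $n$th subspace, mollify at scale $1/n$, and subtract an affine function so that the minimum is $0$ at $0$. The result $f_n$ lies in $S^2_{1,\kappa}$, and $\|\nabla f_n-\Pi_n\nabla f\|\le2\kappa/n$. By Gronwall's inequality for (3), the corresponding solutions converge to $X(t)$ for each $t$. Any uniform bound (2) thus gives $\|X(t)\|^2\le Ce^{-rt}$, and so $r\le2\rho$. □

### 4.3 Proving Convergence Through Separation

Let $\bar\rho$ be the supremum of all ρ such that $\|\xi(t)\|\le Ce^{-\rho t}\|\xi(0)\|$ for all solutions of (3), uniformly in $f$ and $n$. Theorem 2 and the quadratic example give $0<\bar\rho\le\rho_q$.

**Lemma 6.** *The number $\bar\rho$ is admissible.*

*Proof.* Suppose it is not. Then $\bar\rho<\rho_q$.

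For each $\tau>0$ we have $F_\tau\ge c_\tau y^2-C_\tau$ with $c_\tau>0$. So the sets of probability measures $\{\nu:\int F_\tau d\nu\le\delta\}$, for $\tau,\delta>0$, are weakly compact. Their intersection is empty, and hence so is that of finitely many of them. The convex hull of the vectors $(F_{\tau_j}(y))_j$ therefore misses an orthant $\prod_j(-\infty,\delta]$. Separating these sets and using the growth of $F_\tau$, we find $\lambda_j\ge0$ with $\sum\lambda_jF_{\tau_j}\ge2(1+y^2)$.

The rate ρ enters $F_\tau$ only through the coefficients of the polynomials $R$ and $yI$, which have degree at most two. So for all ρ near $\bar\rho$,

$$\sum_j\lambda_jF_{\tau_j}(y)\ge1+y^2\qquad(y\ge0). \tag{11}$$

Take such a $\rho<\bar\rho$ and a solution, rescaled so that $\|\xi(0)\|=1$. Below, $C$ is independent of ρ, $f$, $n$ and the solution. Let χ be smooth, zero near $(-\infty,0]$ and one on $[1,\infty)$. By (5) and Gronwall's inequality,

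$$\zeta=P(\partial)(\chi X)+(b\partial+c)(\chi u)$$

is supported in $[0,1]$ and bounded by $C$. For the pair $(\chi u,\chi v)$, the quantity $B(t,t+\tau_j/\rho)$ is nonnegative for $t\ge1$, zero for $t\le-\tau_j/\rho$, and bounded by $C$ in between.

Let hats denote Laplace transforms on the line $s=\rho(-1+i\omega)$. They exist because $\rho<\bar\rho$. Plancherel's theorem gives

$$-C\le\int_{\mathbb R} e^{2\rho t}B(t,t+\tau_j/\rho)\,dt=\frac\rho{2\pi}\int_{\mathbb R}\operatorname{Re}\big(M_{\tau_j}\widehat{\chi u}^{\,*}\,\widehat{\chi v}\big)\,d\omega . \tag{12}$$

On this line $|P|\ge(1+\omega^2)/C$. Put $w=-\widehat{\chi u}/P$. Then $U=\int(1+\omega^4)\|w\|^2d\omega$ is finite, and

$$\widehat{\chi X}=(bs+c)w+\hat\zeta/P,\qquad \widehat{\chi v}=Qw+\hat\zeta/P .$$

By (8), the last integrand in (12) is at most

$$-\rho e^{-\tau_j}F_{\tau_j}\|w\|^2+C(1+|\omega|)\|w\|\|\hat\zeta\|.$$

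Summing with weights $\lambda_je^{\tau_j}$ and using (11) gives $U\le C+C\sqrt U$, so $U\le C$. The formula for $\widehat{\chi X}$ then bounds $e^{\rho t}X$ and $e^{\rho t}\dot X$ in $L^2$. Letting $\rho\uparrow\bar\rho$, we obtain $\int_0^\infty\psi\le C\psi(0)$ for $\psi=e^{2\bar\rho t}\|\xi\|^2$.

We finish with Datko's argument [4]. By time invariance $\int_t^\infty\psi\le C\psi(t)$, and so $\int_t^\infty\psi\le Ce^{-t/C}\psi(0)$. Gronwall's inequality gives $\psi(t+1)\le C\int_t^{t+1}\psi$. So ψ decays exponentially, uniformly over all solutions. This contradicts the definition of $\bar\rho$. □

**Theorem 7.** *For all $0<m<L$, $0<\alpha\le1/L$ and $\Gamma\ge0$ there is a smallest admissible number $\rho_*$, and*

$$r(\Gamma)=2\rho_*\sqrt m .$$

*Proof.* We have $r(\Gamma)\ge2\bar\rho\sqrt m$, since $f(X)\le\frac\kappa2\|X\|^2$. By Lemma 5, $r(\Gamma)\le2\rho\sqrt m$ for every admissible ρ. By Lemma 6, $\bar\rho$ is one of these. □

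The uniformity of $C$ in Definition 1 matters here. A fixed smooth function eventually behaves like its quadratic approximation, but the time this takes is not bounded over the class.

## 5 Choosing the Gradient Correction

### 5.1 The Slowest Spiral

**Definition 3.** *The spiral rate $\rho_s$ is the smallest $\rho\in(0,\rho_q]$ with $\min_{y\ge0}H(y)\le0$.*

Thus $\rho_*\le\rho_s\le\rho_q$, and $\min H=0$ at $\rho=\rho_s$.

**Lemma 8.** *Let $\rho<\rho'\le\rho_q$ and $\tau>0$. If $F_\tau(y)\le0$ at the rate ρ, then $F_{\tau\rho'/\rho}(y\rho^2/\rho'^2)<0$ at the rate $\rho'$.*

*Proof.* Lemma 4 gives $z\ge0$, so $y>0$. Increase ρ while keeping $\Omega=\rho\omega>0$ and $x=\omega\tau$ fixed. We have

$$\frac{\rho F_\tau}{\cosh\tau-\cos x}=\rho R+\Omega xI\cdot\frac{\sinh(\tau)/\tau-\sin(x)/x}{\cosh\tau-\cos x}.$$

Since $\partial_\rho z=a\ge0$, both $z$ and $I$ stay nonnegative. Also $\partial_\rho I=-2q<0$, and $z\le\Omega^2$ gives

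$$\partial_\rho(\rho R)=-qa+(b+2\varepsilon a)(z-2\Omega^2)\le0 .$$

The last fraction is a quotient of power series in $\tau^2$ with nonnegative coefficients. The ratios of the coefficients are $\frac{1-\sin(x)/x}{1-\cos x},\frac13,\frac15,\dots$, the first possibly infinite. The first is at least $\frac13$, because $x-3\sin x/(2+\cos x)$ is increasing and vanishes at $0$. The ratios are thus nonincreasing, and so the quotient is nonincreasing in τ. Hence the whole expression strictly decreases. □

By Lemmas 3, 4 and 8, $\min H$ is positive for $\rho<\rho_s$ and negative for $\rho_s<\rho\le\rho_q$. So **$\rho_s$ is the unique solution of $\min_yH=0$ in $(0,\rho_q]$**. These strict signs persist under small changes of $b$, so $\rho_s$ is continuous in $b$.

We will also use the polynomial

$$N(y)=R+yI=dy^2+Ay+\frac{p(q+\varepsilon p)}\rho ,$$

whose coefficients are

$$d=b\rho^2+\varepsilon\rho^3,\qquad A=A_0+\varepsilon\rho(a^2-2p),\qquad A_0=c(2-3\rho)+b\rho(2+b).$$

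By Lemma 4, $H(y)\le0$ implies $N(y)\le0$. Since $F_\tau/\cosh\tau\to N$ as $\tau\to\infty$, a rate at which $N>0$ on $[0,\infty)$ is not admissible.

### 5.2 When Quadratics Are the Worst Case

**Theorem 9.** *The equation*

$$\sqrt\Delta+\varepsilon\Delta+(1+b)(2+b)=3c \tag{13}$$

*has a unique solution $b_q\ge0$ with $\Delta\ge0$, and $2\sqrt c-2<b_q<1$. If $b\ge b_q$, then $\rho_*=\rho_s=\rho_q$, that is,*

$$r(\Gamma)=\sqrt m\Big(2+\Gamma\sqrt{m\alpha}-\sqrt{(2+\Gamma\sqrt{m\alpha})^2-4(1+\sqrt{m\alpha})}\Big).$$

*If $b<b_q$, then $\rho_*\le\rho_s<\rho_q$.*

*Proof.* Suppose first that $\Delta\ge0$. At $\rho=\rho_q$ we have $p=0$, $a^2=\Delta$ and $2c/\rho=2+b+\sqrt\Delta$. So $A/\rho$ is the left side of (13) minus the right side. This difference increases with $b$. It equals $c-2\sqrt c<0$ when $\Delta=0$, and it is positive at $b=1$. This gives $b_q$.

Let $b\ge b_q$. The ratio $A/\rho$ decreases in ρ, because $\partial_\rho(a^2-2p)=-2a$. For $\rho<\rho_q$ all coefficients of $N$ are therefore positive, and ρ is not admissible.

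Let $b<b_q$. It suffices to show that $H$ takes a negative value at $\rho=\rho_q$. If $\Delta\ge0$, then $H(y)=Ay+o(y)$ with $A<0$. If $\Delta<0$, then $a=0$, $\rho=1+b/2$ and

$$H=z\big(byK-q/\rho+\varepsilon z/\rho\big).$$

At $z=0$ we have $y=p/\rho^2<1$ and $bK<\rho$, so the bracket is negative. Hence $H<0$ for small $z>0$. □

### 5.3 When One Spiral Is the Worst Case

**Lemma 10.** *If $H(y)\le0$ for some $0<y\le3/5$, then $\rho>0.719$. Also $\rho_q(b_q)>0.719$.*

*Proof.* For $\rho\le0.719$,

$$A_0+2p=c(4-3\rho)-4\rho+2\rho^2+b^2\rho\ge4-7\rho+2\rho^2>0 .$$

The terms of $N$ containing ε sum to $\varepsilon|P|^2/\rho\ge0$, and $q/\rho\ge2-\rho>6/5$. So for $0<y\le3/5$,

$$N(y)\ge A_0y+pq/\rho>p(q/\rho-2y)\ge0.$$

This proves the first claim. At $b=b_q$ and $\rho=\rho_q$ we have $p=A=0$. So $A_0+2p\le0$, which proves the second. □

The next lemma shows that if the slowest spiral turns slowly, then no mixture of spirals is slower.

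**Lemma 11.** *Suppose that at $\rho=\rho_s$ the function $H$ has a zero $y_0\in(0,3/5]$. Then $\rho_*=\rho_s$.*

*Proof.* We work at $\rho=\rho_s>0.719$. Let $\tau=2T(y_0)>5.75$, so that $D>156$. Put $I_0=I(y_0)\ge0$, and note that $0\le I'=b\rho^2\le d$. Let $E$ and $E'$ be the value and derivative of $y(K(y)-1)$ at $y_0$. By (9),

$$0\le E\le0.004,\qquad 0\le E'\le0.025.$$

Since $y_0$ minimizes $H$, we have $H(y_0)=H'(y_0)=0$. That is,

$$N(y_0)=-I_0E,\qquad N'(y_0)=-I_0E'-I'E. \tag{14}$$

*Step 1: $I_0\le19d$.* Suppose not. Then

$$\ell:=2c(1-\rho)\ge I_0-1.6d>17.4d.$$

So $\rho<1$, $b\le d/\rho^2<0.13$ and $a<\rho$. It follows that $A\le3d-c(3\rho-2)\le3d-0.279\ell$. Now (14) gives

$$0=A+2dy_0+I_0E'+I'E\le4.66d-0.254I_0<0,$$

which is a contradiction.

*Step 2: $F_\tau(y)\ge0$ for all $y\ge0$.* The functions $k(\tau,\cdot)$ and $K$ are tangent at $y_0$, so $F_\tau$ has a double zero there. Thus $F_\tau(y)=(y-y_0)^2F_\tau[y_0,y_0,y]$, where brackets denote divided differences. Put

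$$x=\tau\sqrt y,\qquad g(y)=\cos x,\qquad G(y)=y\cos x-\sqrt y\sin x-ye^{-\tau}.$$

Then $F_\tau=N(\cosh\tau-g)+IG$. The Leibniz rule and (14) give

$$\begin{aligned}F_\tau[y_0,y_0,y]={}&d(\cosh\tau-g(y))+(I_0E'+I'E)\,g[y_0,y]+I_0E\,g[y_0,y_0,y]\\&+I_0\,G[y_0,y_0,y]+I'\,G[y_0,y].\end{aligned}$$

Let $J=(\sin x-x\cos x)/x^3$. It is nonnegative for $x\le4.49$, and $|J|\le\sqrt{1+x^2}/x^3$. So $J\ge-0.051$ everywhere. Differentiation in $y$ gives

$$|g'|\le\frac{\tau^2}2,\qquad g''=\frac{\tau^4}4J,\qquad G''=\frac{\tau^2}4\Big((\tau-3)\frac{\sin x}x-\cos x+\tau J\Big).$$

Treating $x\le\pi$ and $x\ge\pi$ separately, we find

$$(\tau-3)\frac{\sin x}x-\cos x\ge-\sqrt{1+\frac{(\tau-3)^2}{\pi^2}}\ge-\frac{\tau-1.5}\pi .$$

Hence $G[y_0,y_0,y]\ge-\tau^2(0.37\tau-0.47)/8$.

Next, $|g[y_0,y]|\le\tau/\sqrt{y_0}$ and $|(\sqrt y\sin x)'|\le\tau$. Therefore

$$G[y_0,y]\ge-1-\tau\sqrt{y_0}-\tau-e^{-\tau}\ge-2\tau.$$

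Together these bounds give

$$\frac{F_\tau[y_0,y_0,y]}D\ge d\Big(1-\frac{2\tau+0.002\tau^2}D\Big)-I_0\,\frac{0.0125\tau^2+0.00003\tau^4+\tau^2(0.37\tau-0.47)/8}D .$$

Both fractions on the right decrease for $\tau\ge5.75$, since the numerators have logarithmic derivative below $1$ and $D$ has logarithmic derivative above $1$. Evaluating them at $5.75$ gives the lower bound $0.92d-0.047I_0$. This is positive by Step 1.

*Step 3.* Let $\rho<\rho_s$. By Step 2 and Lemma 8, the function $F_{\tau\rho/\rho_s}$ at the rate ρ is positive everywhere. So ρ is not admissible. □

Spirals that turn faster are suppressed by increasing the gradient correction. Subscripts below denote partial derivatives of $H$ as a function of $(b,\rho,y)$.

**Lemma 12.** *Let $b\le1$, $0.719\le\rho\le\rho_q$ and $y\ge3/5$. If $H\le0\le H_y$, then $H_b>0$.*

*Proof.* By Lemma 4, $z\ge0$ and $I\ge0$. Differentiating (7) gives

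$$H_b=z-q+(a+b)\rho y+2\varepsilon(z+a\rho y)+\rho^2y(1+y)K. \tag{15}$$

Here $q=\rho(2-\rho)+\rho^2y-z$. If $y\ge1$, it follows that

$$H_b>\rho(\rho-2+ay+\rho y^2)\ge\rho b\ge0.$$

Now let $y\le1$, and put $\theta=z/(\rho^2y)\in[0,1]$. The hypothesis gives

$$0\le yH_y-H=y^2(\varepsilon\rho^3+b\rho^2K+IK')-p(q+\varepsilon p)/\rho .$$

Substituting $p=(1-\theta)\rho^2y$ and using $1-(1-\theta)^2\le2\theta$, we get

$$2\varepsilon z\ge(1-\theta)q-b\rho yK-IyK'/\rho .$$

Insert this in (15). The resulting coefficient of $K$ is $\rho y(\rho(1+y)-b)>0$, so we may replace $K$ by $1$. Lemma 3 gives $yK'\le0.044$. Since $z-\theta q=\theta^2\rho^2y-\theta\rho(2-\rho)$ and $y\ge0.6$,

$$H_b/\rho\ge\rho(0.96+0.6\theta^2)-\theta(2-\rho)+0.6a-0.044\,I/\rho^2 .$$

If $\rho\ge1$, then $I/\rho^2\le2$, and the right side is at least $0.872+0.6\theta^2-\theta>0$. If $\rho\le1$, then $I/\rho^2\le4a$ and $a\ge2-2\rho$. The right side is then at least

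$$\rho(0.96+0.6\theta^2+\theta)-2\theta+0.848(1-\rho).$$

This is smallest at $\rho=0.719$ and $\theta=1$, where it exceeds $0.07$. □

We can now identify the best gradient correction.

**Theorem 13.** *Let $0<m<L$ and $0<\alpha\le1/L$. The function $b\mapsto\rho_s(b)$ attains its maximum, and all its maximizers are smaller than $b_q$. If $b_o$ is the smallest maximizer, then*

$$r(\Gamma)=2\sqrt m\,\rho_s(\Gamma\sqrt{m\alpha})\qquad\text{for all }\ \Gamma\ge b_o/\sqrt{m\alpha}.$$

*Moreover, Γ maximizes $r$ over $[0,\infty)$ if and only if $\Gamma\sqrt{m\alpha}$ maximizes $\rho_s$.*

*Proof.* The function $\rho_s$ is continuous, and on $[b_q,\infty)$ it equals the decreasing function $\rho_q$. So it attains its maximum, which exceeds $0.719$ by Lemma 10.

Take $\rho=\rho_q(b_q)$ and $b=b_q-\delta$ with small $\delta>0$. Then $\rho<\rho_q(b)$, $p=\delta\rho$, $A=O(\delta)$ and $d\ge\varepsilon\rho^3$. So $N$ has negative discriminant, and $\rho_s(b)>\rho_s(b_q)$. Hence every maximizer is below $b_q$.

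Let $b_o<b_1<b_q$, and fix $\rho=\max\{\rho_s(b_1),0.719\}$. Then $\rho\le\rho_s(b_o)$. By Theorem 9, Lemma 10 and the unimodality of $\rho_q$, we have $\rho<\rho_q$ on $[b_o,b_1]$. Also $H\ge0$ at $b=b_o$.

Suppose that $H\le0$ at $(b_1,y)$ for some $y\ge3/5$. Then $H$ has a nonpositive minimum over $[b_o,b_1]\times[3/5,\infty)$, attained at some point with $b>b_o$. At that point $H_b\le0\le H_y$. This contradicts Lemma 12.

On the other hand $\rho\ge\rho_s(b_1)$, so $H\le0$ at $(b_1,y)$ for some $y$. Since $H(0)>0$, we must have $0<y<3/5$. Lemma 10 gives $\rho>0.719$, and so $\rho=\rho_s(b_1)$. Lemma 11 now gives $\rho_*(b_1)=\rho_s(b_1)$.

Letting $b_1\downarrow b_o$ produces a zero of $H$ in $[0,3/5]$ at $(b_o,\rho_s(b_o))$. It is not $0$, because $\rho_s(b_o)<\rho_q(b_o)$. So Lemma 11 applies at $b_o$ too. With Theorem 9 we conclude that $\rho_*=\rho_s$ on $[b_o,\infty)$. For $b<b_o$ we have $\rho_*(b)\le\rho_s(b)<\rho_s(b_o)$. Theorem 7 completes the proof. □

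## 6 Numerical Results

For ill-conditioned problems, a few evaluations of $N$ locate the optimum.

**Corollary 14.** *For all sufficiently large $L/m$ and all $0<\alpha\le1/L$,*

$$1.455\sqrt m<\max_{\Gamma\ge0}r(\Gamma)<1.46\sqrt m,$$

*and every maximizer satisfies $0.07<\Gamma\sqrt{m\alpha}<0.11$.*

*Proof.* As $\kappa\to\infty$ we have $(\varepsilon,c)\to(0,1)$, uniformly in α. So it suffices to check finitely many strict inequalities at $(\varepsilon,c)=(0,1)$.

At $b=0.089$ and $\rho=0.7275$ we have $a,p>0$ and $A^2<0.00224<0.0023<4dN(0)$. Hence $\max\rho_s>0.7275$.

At $y=3/5$, Lemma 3 gives $H\le N+yI/156$ when $I\ge0$. The values of the two terms, rounded to five decimals, are as follows.

| ρ | $b$ | $N$ | $yI/156$ |
|---|---|---|---|
| 0.73 | 0 | −0.01414 | 0.00208 |
| 0.73 | 0.1 | −0.00296 | 0.00240 |
| 0.7275 | 0 | −0.00743 | 0.00210 |
| 0.7275 | 0.07 | −0.00248 | 0.00232 |

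The expression (10) is a convex quadratic polynomial in $b$, so it is negative between the listed endpoints. Hence $\rho_s<0.73$ for $b\le0.1$, and $\rho_s<0.7275$ for $b\le0.07$.

Finally, $P(-0.73)<0$ for $b\ge0.1$, and $P(-0.7275)<0$ for $b\ge0.11$. On these ranges $\rho_q$ is below $0.73$ and $0.7275$, respectively. Theorem 13 gives the result. □

An approximate solution of $H=H_y=H_b=0$ at $(\varepsilon,c)=(0,1)$ is $b\approx0.085$, $y\approx0.51$, $2\rho\approx1.457$. In the same limit (13) gives $b_q\approx0.108$. These approximations are not used in any proof.

## 7 Discussion

We have replaced the exponent $\sqrt m/(4(\Gamma+1))$ by the exact one. For ill-conditioned problems the best gradient correction for the ODE exceeds $0.07\sqrt{L/m}$, so neither $\Gamma=0$ nor $\Gamma=1$ is optimal. The resulting exponent is larger than $\sqrt{2m}$, the best that the heavy-ball equation achieves uniformly in $L$. At the optimal Γ, quadratics are never the worst case.

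Some questions remain. Below the optimal Γ the exact exponent is given by the measure problem of Theorem 7, and [7, Proposition 3.3] indicates that one spiral will not always suffice there. We have not shown that the maximizer is unique. Theorem 2 attains the exact exponent with an explicit constant when $b\ge3\sqrt{c/2}-2$, but for smaller $b$ we do not know whether the supremum in Definition 1 is attained. Finally, our results concern the ODE. The iteration is stable on quadratics only if $\alpha L(1+2\gamma)<2(1+\beta)$ [7, Lemma 2.1], so a gradient correction this large calls for a smaller step or a different discretization.
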